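# Robust Distributed Averaging of Random Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much disagreement a link-breaking adversary can preserve when a connected undirected network with $m$ links averages random measurements in continuous time. The adversary knows the measurements, breaks up to $\ell$ links at each instant, and may switch arbitrarily often. Let $h=\ln(4m/\ell)$, and let the measurements be independent standard Gaussians. For equal link weights and any topology, the largest squared distance between the attacked and unattacked trajectories, over all strategies and times, has expectation at most $25\ell h^2$. When $\ell\ge h$, this order is attained on a tree by disagreement that lasts forever. The worst-case lasting disagreement has order $\ell h$ if the adversary cannot switch, and equals $\ell$ if it cannot observe. With suitable unequal weights, one moving break preserves a constant fraction of the expected initial disagreement.

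## I. Introduction

Agreement through local exchanges has been a basic tool of distributed computation since [1]. In its simplest form, each node moves toward the values of its neighbors, and all nodes approach the average of the initial values [2]. A standard application is sensor fusion, where these values are independent noisy readings of one quantity [3].

Khanafer, Touri, and Başar [4] introduced an adversary who knows the state and disables $\ell$ links at every instant in order to keep the nodes apart. They proposed ranking the links by dissipated power, and noted that a small cut can let the adversary prevent consensus altogether. A game version appears in [5]. Etesami [6] gave a counterexample to the solution claimed there, and proved that finding the best stationary attack in discrete time is strongly NP-hard. These works concern the choice of an attack for a given initial state. We do not use the ranking rule.

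Random initial states have been studied in neighboring models. Elboim, Peres, and Peretz [7] treat randomly scheduled gossip without an adversary. Closest to our question is the water transport problem of Häggström and Hirscher [8], in which a controller operates *all* links and tries to raise the value of one node. For independent uniform values on $[0,1]$, they show that this value can be driven arbitrarily close to $1$ on every infinite connected quasi-transitive graph other than $\mathbb Z$. Thus, an informed controller can sort random data.

Here, we ask how much sorting is possible within the budget of [4]. With independent standard Gaussian measurements at $n$ nodes, the expected squared distance to consensus is initially $n-1$. *How much of it can the optimal adversary keep?* Since the switching times are unrestricted, counting strategies gives no bound.

Write $h=\ln(4m/\ell)$. The table gives the expected disagreement that survives forever, in the worst case over connected networks with $m$ equally weighted links.

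| Adversary | Surviving disagreement |
|---|---|
| Switches, but does not observe | exactly $\ell$ |
| Observes, but does not switch | $\Theta(\ell h)$ |
| Observes and switches, with $\ell\ge h$ | $\Theta(\ell h^2)$ |

The last upper bound holds for every $\ell$, and it controls the displacement of the whole trajectory. For $\ell<h$ our lower bound is $\Omega(\ell^2h)$, so a gap remains in that range. For general weights, one factor $h$ in the upper bound is replaced by a logarithm of the condition number of the Laplacian, and some dependence on the weights is unavoidable.

The upper bound comes from an energy estimate for the co-state that is valid for every strategy. Passing to the co-state is classical; for averaging, it is the duality of [9], [8]. The lower bounds gather favorable measurements one batch at a time, an idea present in [8]. The new difficulty is to keep the other measurements from mixing while almost all links stay open.

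Section II gives the model and the upper bounds. Section III treats the two restricted adversaries, and Section IV constructs attacks for the unrestricted one. Section V evaluates a bound numerically, and Section VI concludes.

## II. A Limit on Every Adversary Capable of Breaking Links

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n$ nodes, $m$ links, and link weights $a_{ij}>0$. For $S\subseteq\mathcal E$, put
$$
D_S=\sum_{(i,j)\in S}a_{ij}(e_i-e_j)(e_i-e_j)^\top .
$$
The Laplacian $L=D_{\mathcal E}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $M=\mathbf 1\mathbf 1^\top/n$ and $\bar x=Mx_0=x_{avg}\mathbf 1$. We write $|\cdot|$ for both the Euclidean norm and cardinality.

Fix $1\le\ell\le m$, so that $h=\ln(4m/\ell)\ge\ln 4$. A *strategy* is a measurable map $t\mapsto u(t)\subseteq\mathcal E$ with $|u(t)|\le\ell$. It induces the dynamics
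$$
\dot x(t)=-H(t)x(t),\qquad H(t)=L-D_{u(t)},\qquad x(0)=x_0 .
$$
The transition matrix is doubly stochastic, and
$$
\frac{d}{dt}|x-\bar x|^2=\frac{d}{dt}|x|^2=-2x^\top Hx\le0. \tag{1}
$$
The adversary chooses $u$ after seeing $x_0$, which covers all feedback rules. We identify a set $S$ with the stationary strategy $u\equiv S$. The utility in [4] is
$$
J(u)=\int_0^Tk(t)|x(t)-\bar x|^2dt,
$$
with a positive integrable kernel $k$. We define the *residual disagreement* and the *maximal displacement* by
$$
R(u)=\lim_{t\to\infty}|x(t)-\bar x|^2,\qquad
\Delta=\sup_u\ \sup_{t\ge0}\ |x(t)-e^{-tL}x_0| .
$$
Clearly $R(u)\le\Delta^2$. By (1) and the triangle inequality, these quantities bound the utility for every kernel and horizon:
$$
\|k\|_1R(u)\le J(u)\le\Big(\sqrt{J(\emptyset)}+\sqrt{\|k\|_1}\,\Delta\Big)^2. \tag{2}
$$
As a function of $x_0$, $\Delta$ is a seminorm with $\Delta(\mathbf 1)=0$ and $\Delta(x_0)\le2|x_0|$.

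Adding a common constant to the measurements changes none of $J,R,\Delta$. We therefore take $x_0=\xi$ to be the vector of measurement errors, and assume throughout that
$$
\mathbb E\,e^{w^\top\xi}\le e^{|w|^2/2}\quad\text{for all }w\in\mathbb R^n. \tag{3}
$$
This holds for independent standard Gaussians and for independent centered variables in $[-1,1]$. It implies that $\xi$ has mean zero and covariance at most $I$.

**Theorem 1.** *Assume (3).*

*(i) For arbitrary weights, let $\Lambda=1+e^{-1}\ln(\lambda_n/\lambda_2)$. Then, for all $z\geq0$,*
$$
\mathbb E\,\Delta^2\le4\Lambda\ell h,\qquad \mathbb P\big(\Delta^2>4\Lambda(\ell h+z)\big)\le e^{-z}.
$$

*(ii) If all weights are equal, then $\mathbb E\,\Delta^2\le25\,\ell h^2$.*

The main step is a deterministic inequality. Its integrand depends on the current action of the adversary, but not on its history.

**Lemma 1.** *Let $L$ be any positive semidefinite matrix, and let $D(t)$ be measurable and symmetric with $0\preceq D(t)\preceq L$. Fix $0\le\alpha\le\beta$, and let $P$ be the spectral projection of $L$ for the interval $[\alpha,\beta]$. Let $\Pi(t)$ be the orthogonal projection onto the range of $Pe^{-tL}D(t)$, and put*
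$$
\rho(t)=\max_{\alpha\le\lambda\le\beta}\lambda e^{-\lambda t}.
$$
*For any vector $\xi$ and any $T\ge0$, the solution of $\dot x=-(L-D(t))x$, $x(0)=P\xi$, satisfies*
$$
|x(T)-e^{-TL}x(0)|^2\le\int_0^T\rho(t)\,|\Pi(t)\xi|^2dt .
$$

*Proof.* Write $H=L-D$ and fix a unit vector $v$. Define the co-state by $\dot p=Hp$, $p(T)=v$, and put $q=Dp=Lp-\dot p$. The product $p^\top x$ is constant, while
$$
\frac{d}{dt}\,p^\top e^{-tL}x(0)=-q^\top e^{-tL}P\xi .
$$
Since $Pe^{-tL}q$ lies in the range of $\Pi(t)$, we obtain
$$
v^\top\big(x(T)-e^{-TL}x(0)\big)=\int_0^T(Pe^{-tL}q)^\top\,\Pi(t)\xi\,dt. \tag{4}
$$

Let $W(t)=L^+e^{-tL}$, where $L^+$ is the pseudoinverse. Because $0\preceq H\preceq L$, both $\dot p$ and $q$ lie in the range of $L$. Expanding $q=Lp-\dot p$ gives
$$
q^\top Wq=p^\top Le^{-tL}p-2p^\top e^{-tL}\dot p+\dot p^\top W\dot p
=-\frac{d}{dt}\big(p^\top e^{-tL}p\big)+\dot p^\top W\dot p .
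$$
The relation $0\preceq H\preceq L$ also gives $H^{1/2}L^+H^{1/2}\preceq I$. Hence
$$
\dot p^\top W\dot p\le p^\top HL^+Hp\le p^\top Hp=\frac12\frac{d}{dt}|p|^2 .
$$
In particular $|p(0)|\le1$, and integration yields
$$
\int_0^Tq^\top Wq\,dt\le|p(0)|^2+\frac12\big(1-|p(0)|^2\big)\le1. \tag{5}
$$

Expanding $q$ in eigenvectors of $L$ shows that $|Pe^{-tL}q|^2\le\rho(t)\,q^\top Wq$. We now apply the Cauchy–Schwarz inequality to (4), use (5), and maximize over $v$. ∎

The function $\rho$ equals $\beta e^{-\beta t}$ for $t\le1/\beta$, equals $1/(et)$ between $1/\beta$ and $1/\alpha$, and equals $\alpha e^{-\alpha t}$ afterwards. For $\alpha>0$ we therefore have
$$
\int_0^\infty\rho(t)\,dt=1+e^{-1}\ln(\beta/\alpha). \tag{6}
$$
The next lemma uses the Gaussian linearization argument of [10].

**Lemma 2.** *For each $\ell$-element set $S\subseteq\mathcal E$, let $\Pi_S$ be a deterministic orthogonal projection of rank at most $\ell$. Under (3), $Z=\max_S|\Pi_S\xi|^2$ satisfies $\mathbb E\,e^{Z/4}\le e^{\ell h}$ and $\mathbb E Z\le4\ell h$.*

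*Proof.* Let $\gamma$ be a standard Gaussian vector independent of $\xi$. Then
$$
\mathbb E\,e^{|\Pi_S\xi|^2/4}=\mathbb E\,e^{\gamma^\top\Pi_S\xi/\sqrt2}\le\mathbb E\,e^{|\Pi_S\gamma|^2/4}\le2^{\ell/2}.
$$
Summing over $S$ gives at most $(\sqrt2\,em/\ell)^\ell\le e^{\ell h}$. Jensen's inequality gives the second claim. ∎

*Proof of Theorem 1.* Given $[\alpha,\beta]$, let $\Pi_S(t)$ project onto the range of $Pe^{-tL}D_S$, and let $Z(t)=\max_{|S|=\ell}|\Pi_S(t)\xi|^2$. The range of $D_S$ increases with $S$ and has dimension at most $|S|$. Thus Lemma 2 applies to each $Z(t)$, and Lemma 1 gives
$$
\Delta(P\xi)^2\le\int_0^\infty\rho(t)Z(t)\,dt. \tag{7}
$$

(i) Take $[\alpha,\beta]=[\lambda_2,\lambda_n]$. Then $P=I-M$, so $\Delta(P\xi)=\Delta(\xi)$. By (6), $\rho/\Lambda$ is a probability density. Jensen's inequality and (7) give $\mathbb E\exp(\Delta^2/(4\Lambda))\le e^{\ell h}$, and both claims follow.

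(ii) After rescaling time, all weights equal $1$. Take $\alpha=\ell^2/(18m^2)$ and $\beta=2m/\ell$. Since $\operatorname{tr}L=2m$, at most $\ell$ eigenvalues exceed $\beta$.

To count the eigenvalues below $\alpha$, walk around a spanning tree, traversing each of its links twice. Cut this walk into at most $\ell$ pieces, each of length at most $\lceil2m/\ell\rceil\le3m/\ell$. Suppose that $f$ vanishes at the first node of every piece. The Cauchy–Schwarz inequality along each piece gives
$$
|f|^2\le(3m/\ell)^2\cdot2f^\top Lf=f^\top Lf/\alpha .
$$
Such vectors form a subspace of codimension at most $\ell$. Hence at most $\ell$ eigenvalues lie below $\alpha$.

It follows that $I-P$ has rank at most $2\ell$, so $\mathbb E\,\Delta((I-P)\xi)^2\le8\ell$. Moreover, $\beta/\alpha=36(m/\ell)^3\le e^{3h}$, so (6) is at most $1+3h/e\le2h$. By (7), $\mathbb E\,\Delta(P\xi)^2\le8\ell h^2$. Since $\Delta$ is a seminorm,
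$$
\mathbb E\,\Delta(\xi)^2\le16\ell h^2+16\ell\le25\ell h^2 .\qquad∎
$$

**Remark 1.** In the electrical analogy of [4], attach a unit capacitor to every node. The adversary then resembles Maxwell's demon: it supplies no energy, and can only sort random charges by closing $\ell$ doors. For $\ell\le m/2$, one choice of doors carries about $\ell h$ units of information. By (6) and (7), each doubling of time contributes at most a constant multiple of this amount to the bound, however often the adversary switches.

## III. Scenario I: An Adversary Capable of Observing or Switching, but Not Both

Let $\theta_\nu$ be the expected maximum of $\nu$ independent standard Gaussians. We use the standard bound $\theta_\nu\ge c_0\sqrt{\ln\nu}$, where $c_0>0$ is an absolute constant [11].

**Theorem 2.** *Assume (3), with arbitrary weights.*

*(i) If $u$ does not depend on $\xi$, then $\mathbb E R(u)\le\ell$.*

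*(ii) The best stationary strategy satisfies $\mathbb E\max_{|S|\le\ell}R(S)\le4\ell h$.*

*For standard Gaussian $\xi$ on a star with $m$ links, (i) is attained exactly and (ii) up to an absolute constant factor.*

*Proof.* (i) Let $\Phi(t)$ be the transition matrix. By (1), $\Phi^\top\Phi$ decreases to a limit $Q$ with $M\preceq Q\preceq I$. We have $R(u)=\xi^\top(Q-M)\xi$, so $\mathbb ER(u)\le\operatorname{rank}Q-1$. It suffices to show that $\operatorname{rank}Q\le\ell+1$, and we may assume $n\ge\ell+2$.

Deleting $\ell$ links leaves at most $\ell+1$ components. There are finitely many deletion sets, so $\lambda_{\ell+2}(H(t))\ge\delta$ for some $\delta>0$ and all $t$. Let $V$ be any $n\times(\ell+2)$ matrix of full rank, and put $X=\Phi V$. Then
$$
\frac{d}{dt}\ln\det X^\top X=-2\operatorname{tr}\big(HX(X^\top X)^{-1}X^\top\big)\le-2\delta,
$$
because $X(X^\top X)^{-1}X^\top$ is an orthogonal projection of rank $\ell+2$. Hence $\det V^\top QV=0$ for every $V$, as required.

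(ii) Under $S$, the state converges to its average on each component. Thus $R(S)=|\Pi_S\xi|^2$, where $\Pi_S$ projects onto $\ker(L-D_S)\cap\mathbf 1^\perp$. This subspace increases with $S$ and has dimension at most $|S|$, so Lemma 2 applies.

On a star, any fixed set of $\ell$ links gives a projection of rank $\ell$, and $\mathbb ER(S)=\ell$. Alternatively, form $\ell$ disjoint groups of $\nu=\lfloor m/\ell\rfloor$ leaves, and isolate the leaf with the largest value in each group. Since $\mathbb Ex_{avg}=0$, Jensen's inequality gives $\mathbb ER\ge\ell\theta_\nu^2$. Finally, $\max\{1,\theta_\nu^2\}$ is at least a constant multiple of $h$. ∎

If no set of $\ell$ links disconnects the network, then $R$ vanishes. Lemma 1 still compares the optimal utility with that of an adversary who neither observes nor switches.

**Corollary 1.** *Let $\xi$ be standard Gaussian, and let $S^\star$ minimize $\lambda_2(L-D_S)$ over $|S|\le\ell$. For arbitrary weights, kernel, and horizon,*
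$$
\mathbb E\sup_uJ(u)\le10\,\ell h\,\Lambda_T\ \mathbb EJ(S^\star),\qquad\Lambda_T=1+e^{-1}\ln(1+\lambda_nT).
$$

*Proof.* Put $\mu=\lambda_2(L-D_{S^\star})$ and $L'=L-\mu(I-M)$. Then $0\preceq D_S\preceq L'$ whenever $|S|\le\ell$. The vector $e^{\mu t}(x(t)-\bar x)$ follows the attacked dynamics with $L'$ in place of $L$, and its initial value $(I-M)\xi$ satisfies (3).

Apply Lemmas 1 and 2 to $L'$ with $[\alpha,\beta]=[0,\lambda_n]$. Here $P=I$ and $\int_0^T\rho\le\Lambda_T$, so
$$
\mathbb E\sup_u|x(t)-e^{-tL}\xi|^2\le4\ell h\Lambda_Te^{-2\mu t}\quad\text{for }t\le T.
$$
Consequently,
$$
\mathbb E\sup_uJ(u)\le2\,\mathbb EJ(\emptyset)+8\ell h\Lambda_T\int_0^Tk(t)e^{-2\mu t}dt .
$$
Both $\mathbb EJ(\emptyset)$ and the last integral are at most
$$
\mathbb EJ(S^\star)=\int_0^Tk(t)\sum_{i\ge2}e^{-2t\lambda_i(L-D_{S^\star})}dt .
$$
The claim follows since $\ell h\Lambda_T\ge1$. ∎

## IV. Scenario II: An Adversary Capable of Observing and Switching

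In this section $\xi$ is standard Gaussian. All the strategies we construct switch finitely many times. For a set $V$ of nodes, we write $x[V]=\sum_{i\in V}x_i$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $1\le\ell\le m$, some tree with $m$ links of unit weight satisfies, for standard Gaussian $\xi$,*
$$
\mathbb E\sup_uR(u)\ge c\,\ell h\min\{\ell,h\}.
$$
*In particular, Theorem 1(ii) is sharp up to a constant factor whenever $\ell\ge h$.*

The tree stores measurements behind paths of very different lengths, which release them at different times. At each time scale the adversary repeats the selection made on the star, and moves the selected charge into one collector. We first record two estimates.

**Lemma 3.** *Suppose that all weights equal $1$ and $x(0)$ is the indicator of a set of $s$ nodes. Then $0\le x_i\le1$ at all times, and the following hold on any time interval of length $t$.*

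*(a) If $f^\top Hf\le\varepsilon$ throughout the interval, then $f^\top x$ changes by at most $\sqrt{s\varepsilon t/2}$.*

*(b) If $u$ is constant on the interval, then at its end the values of two nodes joined by a path of at most $r$ unbroken links differ by at most $\sqrt{sr/(2t)}$.*

*Proof.* The bounds on $x_i$ follow from stochasticity. By (1), the integral of $x^\top Hx$ over the interval is at most $s/2$. Part (a) follows by integrating $|f^\top\dot x|\le\sqrt{\varepsilon\,x^\top Hx}$.

If $H$ is constant, then $x^\top Hx$ is nonincreasing, so its final value is at most $s/(2t)$. The Cauchy–Schwarz inequality along the path gives (b). ∎

**Lemma 4.** *Let $12\le d\le N$ be integers. There are a unit-weight tree with at most $2^{21N}$ nodes, a node set $K$, and a strategy depending on $\xi$ with the following properties. The strategy breaks at most $4d$ links at a time and eventually isolates $K$ forever. The final value of $x[K]$ satisfies*
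$$
\mathbb E\,x[K]\ge c_1d\sqrt{N|K|},
$$
*where $c_1>0$ is an absolute constant.*

*Proof.* Put
$$
g=dN,\qquad r_j=g^5\,4096^{\,j}\quad(1\le j\le N),\qquad s=16r_N .
$$

*The tree.* The collector $K$ is a star with $gs$ nodes. Its center is joined to the root of a complete binary tree of depth $2d$. To $d2^d$ distinct leaves of this binary tree we attach one *branch* each, and we divide the branches into $d$ groups of size $2^d$. A branch has three parts:

- A *buffer* $B$, which is a star with $s$ nodes. Its center is joined to the leaf by a link called the *gate*.
- A *spine*, which is a path $z_N,z_{N-1},\dots,z_1$. The node $z_N$ is joined to the center of $B$.
- *Cells* $C_1,\dots,C_N$, each a star with $s$ nodes. The center of $C_j$ is joined to $z_j$ by a path of $r_j$ links, called *line $j$*.

In each branch, the spine and the interiors of the lines contain $\sum_jr_j\le s/8$ nodes. Since $g\le N^2\le2^N$, the total number of nodes is at most
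$$
gs+2\cdot4^d+d2^d(N+2)s\le4^{d+1}gs\le2^{20N+6}\le2^{21N}.
$$

*The strategy.* For each $j$ and each group, the adversary selects the branch whose cell $C_j$ has the largest initial sum. This selects $g$ cells in total. It then runs stages $j=1,\dots,N$. Stage $j$ uses the $d$ branches selected for $j$ and has two phases.

*Loading* lasts $64sr_j$. The adversary breaks the link leaving $K$. In each selected branch it breaks the gate and, if $j>1$, the link $(z_j,z_{j-1})$. This uses at most $2d+1$ links.

*Unloading* consists of $d$ rounds of length $g^4s$, one for each selected buffer. In the round for $B$, the adversary breaks:

- the $d$ links between the selected buffers and their spines;
- the gates of the other $d-1$ selected buffers;
- the $2d$ links of the binary tree that leave the path from the root to the leaf carrying $B$.

This uses $4d-1$ links. After the last stage, the link leaving $K$ stays broken.

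*Transport of one cell.* Fix the selection, and hence the strategy. Let $\Phi$ be its transition matrix up to the end of the last stage. We claim that every selected cell $C$ satisfies
$$
\mathbf 1_K^\top\Phi\,\mathbf 1_C\ge\eta s,\qquad\eta=e^{-6}/4. \tag{8}
$$
Let $C$ be selected for stage $j$, let $B$ be its buffer, and run the fixed strategy from $x(0)=\mathbf 1_C$.

First, the charge is still in the cell or its line when stage $j$ begins. Stage $i$ lasts at most $65sr_i$, so stage $j$ begins by time $65sr_j/4095\le sr_j/32$. Let $f_1$ equal $1$ on $C$, decrease linearly along line $j$ to $0$ at $z_j$, and vanish elsewhere. Then $f_1^\top Hf_1\le1/r_j$ at all times. By Lemma 3(a), $f_1^\top x\ge7s/8$ at the start of stage $j$.

Next, loading fills the buffer. Let $f_2$ equal $1$ on $B$, $C$, line $j$, and $z_j,\dots,z_N$. Let it decrease linearly to $0$ along each line $i>j$ of this branch, and vanish elsewhere. Then $f_2\ge f_1$, and during loading
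$$
f_2^\top Hf_2=\sum_{i>j}\frac1{r_i}\le\frac1{2048\,r_j}.
$$
By Lemma 3(a), $f_2^\top x\ge6s/8$ at the end of loading. The spine and lines hold at most $s/8$, so $x[B]+x[C]\ge5s/8$.

Any node of $B$ is joined to any node of $C$ by at most $r_j+N+2\le2r_j$ unbroken links. By Lemma 3(b), their values differ by at most $1/8$. Hence $x[C]-x[B]\le s/8$, which gives $x[B]\ge s/4$. The buffer then remains isolated until its unloading round.

Finally, consider any unloading round, and let $V$ be the component containing $K$. It consists of $K$, one buffer, and a path of $2d+1$ nodes. Thus $|V|\le(g+2)s$, and $V$ has diameter at most $2d+4\le2g$.

The vector $y=e^{-g^4sH}\mathbf 1_K$ has mean at least $1-2/g$ on $V$. By Lemma 3(b), applied to the set $K$ of size $gs$, its entries on $V$ differ by at most $1/g$. So $y\ge1-3/g$ on $V$. Since $H$ is symmetric, the round sends any nonnegative state $x$ to a state $x^+$ with
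$$
x^+[K]=y^\top x\ge(1-3/g)\,x[V].
$$
There are $g$ rounds altogether, and loading leaves $x[K]$ unchanged. The final charge in $K$ is therefore at least $(1-3/g)^g\,s/4\ge e^{-6}s/4$. This proves (8).

*Averaging over the data.* Return to the initial state $\xi$ and condition on the selection. Put $\nu=2^d$. For each group and each $j$, the cell sums divided by $\sqrt s$ are $\nu$ independent standard Gaussians, and these $g$ families are independent.

Given the index of the maximum in a family, symmetry shows that the maximum has mean $\theta_\nu$ and the sum has mean zero. Hence the conditional mean of $\xi_i$ is $\theta_\nu/\sqrt s$ in selected cells, $-\theta_\nu/((\nu-1)\sqrt s)$ in the other cells, and zero elsewhere.

The matrix $\Phi$ depends only on the selection. It is nonnegative and satisfies $\mathbf 1_K^\top\Phi\mathbf 1=gs$. Applying (8) to the $g$ selected cells gives
$$
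\mathbb E\,x[K]\ge\frac{\theta_\nu}{\sqrt s}\Big(\eta gs-\frac{gs}{\nu-1}\Big)\ge\frac\eta2\,\theta_\nu\sqrt{g|K|},
$$
because $\nu-1\ge4095>2/\eta$. It remains to substitute $g=dN$ and $\theta_\nu\ge c_0\sqrt{d\ln2}$. ∎

If disjoint deterministic sets $K_1,\dots,K_b$ are eventually isolated, then the Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb ER(u)\ge\sum_i\mathbb E\frac{\big(x[K_i]-|K_i|x_{avg}\big)^2}{|K_i|}\ge\sum_i\frac{(\mathbb E\,x[K_i])^2}{|K_i|}, \tag{9}
$$
where $x[K_i]$ denotes the final value.

*Proof of Theorem 3.* Let
$$
N=\Big\lfloor\tfrac1{21}\log_2(m/\ell)\Big\rfloor,\qquad d=\min\{N,\lfloor\ell/5\rfloor\}.
$$
If $d<12$, then $\min\{\ell,h\}$ is bounded by an absolute constant, and the star in Theorem 2 suffices.

Otherwise, take $b=\lfloor\ell/(5d)\rfloor\ge\ell/(10d)$ copies of the tree in Lemma 4, and join each to a new hub by one link. This uses at most $b\,2^{21N}\le m$ links. Attach leaves to the hub until there are exactly $m$ links.

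The adversary keeps the $b$ joining links broken and applies Lemma 4 in every copy. It breaks at most $b(4d+1)\le\ell$ links at a time. By (9),
$$
\mathbb ER(u)\ge c_1^2\,b\,d^2N\ge c_1^2\,\ell dN/10 .
$$
Since $d\ge12$, the numbers $N$ and $d$ are at least constant multiples of $h$ and $\min\{\ell,h\}$, respectively. ∎

**Remark 2.** Take $k\equiv1/T$ on this tree. As $T\to\infty$, dominated convergence gives $\mathbb E\max_SJ(S)\to\mathbb E\max_SR(S)\le4\ell h$. By (2), for long horizons the expected optimal utility exceeds the expected best stationary utility by a factor $\Omega(\min\{\ell,h\})$. This holds even though the stationary attack is chosen with full knowledge of the data.

The equal-weight assumption in Theorem 1(ii) cannot be dropped. Unequal weights can create a number of time scales proportional to $n$, and one moving break can use them all.

**Theorem 4.** *For every $N\ge1$ there is a weighted tree with $n=3N+1$ nodes on which, for $\ell=1$ and standard Gaussian $\xi$,*
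$$
\mathbb E\sup_uR(u)\ge N/420 .
$$

*Proof.* Take a path $0,1,\dots,2N$ with unit weights. For $1\le j\le N$, attach a leaf $w_j$ to node $j$ with weight $\varepsilon^{2j}$, where $0<\varepsilon<1$. Let $K=\{N+1,\dots,2N\}$.

The attack runs stages $j=1,\dots,N$ of length $\varepsilon^{-2j-1}$. In stage $j$ it breaks $(j-1,j)$ if $\xi_{w_j}>0$, and $(j,j+1)$ otherwise. After the last stage it breaks $(N,N+1)$ forever.

Let $H$ be the Laplacian in stage $j$, and obtain $H'$ by also deleting the links to $w_i$ for $i>j$. At $t=\varepsilon^{-2j-1}$,
$$
\|e^{-tH}-e^{-tH'}\|\le t\|H-H'\|\le2\varepsilon .
$$
The nonzero eigenvalues of $H'$ are at least $c_N\varepsilon^{2j}$ for some $c_N>0$. Hence, as $\varepsilon\to0$, stage $j$ converges to averaging on the components of $H'$. There are finitely many sign patterns, so this convergence is uniform.

In the limit, the component containing $K$ in stage $j$ is $V_j=\{j,\dots,2N\}\cup\{w_j\}$ if $\xi_{w_j}>0$, and $V_j=\{j+1,\dots,2N\}$ otherwise. The component containing node $0$ only grows from stage to stage.

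Fix the signs and follow a unit charge placed at $w_j$. It stays there until stage $j$. If $\xi_{w_j}\le0$, it enters the component of node $0$ and never reaches $K$. If $\xi_{w_j}>0$, it produces a level of at least $1/(2N+1)$ on $V_j$.

For $i>j$, the set $V_i\setminus\{w_i\}$ lies in $V_{i-1}$ and has at least $N$ nodes. Thus each later stage multiplies this level by at least $N/(N+1)$. In the positive case, the final charge in $K$ is therefore at least
$$
\frac N{2N+1}\Big(\frac N{N+1}\Big)^N\ge\frac1{3e}.
$$

The measurements on the path are centered and independent of the strategy, and $\mathbb E\max\{\xi_{w_j},0\}=1/\sqrt{2\pi}$. So, in the limit, $\mathbb E\,x[K]\ge N/(3e\sqrt{2\pi})$. Since $18\pi e^2<420$, inequality (9) proves the claim for sufficiently small $\varepsilon$. ∎

On the same tree, Theorem 2(ii) bounds the expected residual disagreement of the best stationary attack by $4\ln(12N)$.

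## V. Numerical Results

We evaluate Theorem 1(i) for the $1000\times1000$ torus with unit weights, standard Gaussian measurements, and $\ell=10$. The figures come from the formula; no simulation is involved.

Here $m=2\cdot10^6$, $\lambda_n=8$, and $\lambda_2=4\sin^2(\pi/1000)$. Hence $\Lambda<5.5$ and $h<13.6$, which gives $\mathbb E\,\Delta^2<3000$. This is about $0.3\%$ of the expected initial disagreement.

With probability at least $1-10^{-6}$, we also have $\Delta^2<3300$. On this event, under every strategy and at every time, fewer than $3300$ of the million nodes differ from their unattacked values by $1$ or more.

The constants in Theorem 3 have not been optimized, and its separation from stationary attacks is an asymptotic statement.

## VI. Conclusion

We have bounded the damage that an informed link-breaking adversary can do to the averaging of random measurements. For equal weights, standard Gaussian data, and $\ell\ge\ln(4m/\ell)$, the worst-case expected residual disagreement has order $\ell\ln^2(4m/\ell)$. Observation accounts for one logarithm, and switching then accounts for the other. With unrestricted weights, the residual disagreement can be proportional to the size of the network even for $\ell=1$.

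We have not determined the order for equal weights when $\ell$ is much smaller than $\ln m$. For $\ell=1$ it lies between $\ln m$ and $\ln^2m$. Our construction needs a number of broken links proportional to $d$ to choose among $2^d$ cells, and it remains open whether a cheaper selection is possible.
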